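# ARBITRARY OPTIMALITY REGIONS AND HARDNESS OF ϵ-OPTIMAL CONTROL IN FINITE SEMI-MARKOV MODELS WITH A DAMPED MEAN-REVERTING DISCOUNT RATE

Claude

*Autonomous unpublished manuscript*

We consider finite semi-Markov control models with exponential sojourn times. The discount rate follows the conditional-mean Vasicek recursion of García and González-Hernández, with a constant speed of reversion and mean levels $\theta+\alpha(-q)^n$, where the constants are rational, $\alpha>0$ and $0<q<1$. For each such recursion we determine which sets of initial rates can be the optimality regions of the controls at a state. Every finite cover of the rate interval by closed sets occurs. With rational data, exactly the covers by effectively closed sets occur, and two sojourn distributions suffice. In particular, some rational model has no computable optimal policy. In a fixed rational model, an $\epsilon$-optimal first control can be found in time $\epsilon^{-O(1)}$, and in time polynomial in $\log(1/\epsilon)$ if there is only one sojourn distribution. For one fixed model with two distributions the problem is PSPACE-hard, and under the exponential time hypothesis it cannot be solved in time $\epsilon^{-o(1/\log\log(1/\epsilon))}$.

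*Keywords:* semi-Markov control, recursive discount rate, optimality regions, $\epsilon$-optimal policies, computability

*Classification:* 93E20, 90C40, 68Q17

## 1. INTRODUCTION

Discounted semi-Markov control models (SMCMs) were first studied on finite spaces [14] and later on Borel spaces [2]. Random, recursive and time-varying discount factors appear in [12], [10] and [8]. García and González-Hernández [11] introduced SMCMs whose discount rate is updated after every sojourn. They obtain optimal policies made of measurable selectors, and approximate them by $\epsilon$-optimal policies built from finite horizon problems.

One may hope for much more when the states and controls are finite. With a constant rate and exponential sojourn times, the cost of a stationary policy is a rational function of the rate. Each control is then optimal on a finite union of intervals and points, as in [3] and [21]. For rational data, an optimal policy can be computed exactly in polynomial time [18].

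We show that neither improvement is available for the mean-reverting example of [11, Section 5]. Its recursion, equation (59) there, is

$$r_{n+1}=E\big[\theta_n+(r_n-\theta_n)e^{-\kappa\delta_{n+1}}\mid x_n,r_n,a_n\big], \tag{1}$$

where $\delta_{n+1}$ is the sojourn time and we have taken the speed $\kappa$ constant. We let the mean levels perform a damped oscillation with rational constants, for instance $\theta_n=2+(-1/2)^n$. For finite models with exponential sojourn times and data independent of the rate, we prove the following.

- The optimality regions of the controls at a state are closed and cover the rate interval, and they obey no other restriction. For rational data, the only further restriction is effective closedness (Theorem 5.2).
- In a fixed rational model, finite horizon approximation gives an $\epsilon$-optimal first control in time $\epsilon^{-O(1)}$. For some such model the task is PSPACE-hard. Under the exponential time hypothesis, the exponent for that model cannot be reduced by more than a factor of order $\log\log(1/\epsilon)$. Two sojourn distributions suffice for this, whereas with one the task is easy (Theorem 6.1).
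- In rational models, all optimal selectors can be discontinuous on a set of positive measure, and all optimal policies can be uncomputable (Section 7).

The closest lower bounds that we know concern other problems. Balaji et al. [1] prove EXPTIME-completeness for finite horizons written in binary, and Gan et al. [9] deduce EXPTIME-hardness of equilibria under time-varying discounting. In both works the model is part of the input. Undecidability is known under partial observation [16] and for the comparison of automata with several discount factors [4]. Here the model is fixed and fully observed, and the input is a scalar rate and a tolerance. Theorem 5.2 is in the spirit of the indeterminacy theorem of Boldrin and Montrucchio [5]. They may choose a whole return function, while a finite model has finitely many parameters.

We borrow three ideas. Storing a tape in the digits of real numbers comes from [17] and [15]. Verifying a guess on a separate branch is standard for alternating machines [7] and timed games [6]. Adding values by a fair coin and comparing them by a control is used in [1]. Our contribution is to realize all of this in the single rate (1), although every step of (1) contracts the rate and the discount factors vary with it.

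Section 2 describes the model and reads the rate as a register. Section 3 converts programs on this register into control models, and Section 4 converts Turing machines into programs. The two theorems are proved in Sections 5 and 6, and Section 7 contains the examples.

## 2. CONTROL MODEL

The following assumption is in force throughout.

**Assumption 2.1.** The numbers $0<d_1<d_2$, $\kappa>0$, $\alpha>0$, $0<q<1$ and $\theta$ are rational, $[\theta-\alpha,\theta+\alpha]\subset I:=[d_1,d_2]$, and
$$\theta_n=\theta+\alpha(-q)^n,\qquad n=0,1,2,\dots$$

A *finite model* consists of:

- a finite state set $X$ and finite nonempty control sets $A(x)$;
- transition probabilities $Q(x'\mid x,a)$;
- parameters $\lambda(x,a)>0$ of exponential sojourn times;
- immediate costs $D(x,a)\ge0$ and holding cost rates $d(x,a)\ge0$.

The model is *rational* if all these numbers are rational. Given the history and the current control, the sojourn time and the next state are independent. Recursion (1) becomes
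$$r_{n+1}=\theta_n+\beta(x_n,a_n)(r_n-\theta_n),\qquad \beta:=\frac{\lambda}{\lambda+\kappa}, \tag{2}$$
so the rate remains in $I$. Policies may be randomized and history dependent. As in [11], the cost of a policy $\pi$ is
$$V(\pi,x,r)=E^\pi_{(x,r)}\sum_{n\ge0}e^{-S_n}c(x_n,r_n,a_n),\qquad S_n=\sum_{i<n}r_i\delta_{i+1}.$$
Here the one-step cost and the expected one-step discount factor are
$$c(x,r,a)=D(x,a)+\frac{d(x,a)}{\lambda(x,a)+r},\qquad \Delta(x,r,a)=\frac{\lambda(x,a)}{\lambda(x,a)+r}.$$

### 2.1. Optimality equations

Put $\rho=\max\Delta<1$ and $K=\max c/(1-\rho)$. By the contraction principle, the equations
$$\begin{aligned}V_n(x,r)&=\min_{a\in A(x)}U_n(x,r,a),\\ U_n(x,r,a)&=c(x,r,a)+\Delta(x,r,a)\sum_{x'}Q(x'\mid x,a)\,V_{n+1}\big(x',\theta_n+\beta(x,a)(r-\theta_n)\big)\end{aligned} \tag{3}$$
have a unique uniformly bounded solution. It is continuous in $r$, and $0\le V_n\le K$. Telescoping gives, for every policy,
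$$V(\pi,x,r)-V_0(x,r)=E^\pi_{(x,r)}\sum_{n\ge0}e^{-S_n}\big[U_n(x_n,r_n,a_n)-V_n(x_n,r_n)\big]. \tag{4}$$
Hence $V_0$ is the optimal value, and a policy is optimal exactly when it almost surely uses minimizers in (3).

Let $V_n^N$ and $U_n^N$ solve (3) for $n<N$ with $V_N^N=0$. Then
$$0\le V_0-V_0^N\le K\rho^N,\qquad 0\le U_0-U_0^N\le K\rho^N. \tag{5}$$

**Definition 2.2.** The *optimality region* of a control $a\in A(x)$ is
$$C(x,a)=\{r\in I: U_0(x,r,a)=V_0(x,r)\}.$$

Thus $r\in C(x,a)$ exactly when some policy that is optimal from $(x,r)$ begins with $a$.

### 2.2. Interpretation of the rate as a register

Let $\mu=q/(1+q)$. The *register* at step $n$ is
$$u_n(r)=\mu\,\frac{r-\theta}{\theta_n-\theta}. \tag{6}$$
Call $s=\beta/q$ the *slope* of a sojourn distribution. Every $s\in(0,1/q)$ is a slope, with parameter $\lambda=\kappa qs/(1-qs)$. By (2), a step of slope $s$ changes the register from $u$ to
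$$\Phi_s(u)=\mu-1+s(\mu-u).$$
So the register can be expanded as well as contracted.

Fix a positive multiple $L$ of the denominator of $\mu$ such that $\sigma:=(L+1)/L<1/q$. Let
$$\Lambda=\mathbb Z[\sigma^2,\sigma^{-2}],\qquad \mathcal G=\{u\mapsto\sigma^{2k}u+t:\ k\in\mathbb Z,\ t\in\Lambda\}.$$
Since $L^2$ and $(L+1)^2$ are coprime, Bézout's identity shows that $\Lambda$ contains their reciprocals. Hence it contains $1/L$, $1/(L+1)$ and $\mu$.

For $\kappa=1$ and $q=1/2$ we can take $\sigma=4/3$. The slopes $\sigma$ and $1/\sigma$ then correspond to $\lambda=2$ and $\lambda=3/5$.

**Lemma 2.3.**

(i) Every map in $\mathcal G$ is a composition of a positive even number of the maps $\Phi_\sigma$ and $\Phi_{1/\sigma}$.

(ii) Every real translation is a composition of a positive even number of maps $\Phi_s$ with $0<s<1/q$.

*Proof.* The change of variable $z=\mu-u$ preserves $\mathcal G$ and the set of translations. In this variable $\Phi_s$ is $z\mapsto1-sz$, and $\Phi_{s'}\circ\Phi_s$ is $z\mapsto ss'z+1-s'$.

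(i) The four choices of $s,s'\in\{\sigma,1/\sigma\}$ give
$$z-\frac1L,\qquad z+\frac1{L+1},\qquad \sigma^2z-\frac1L,\qquad \sigma^{-2}z+\frac1{L+1}.$$
Compositions of the first two give the translations by $\pm1$, and then those by $1/L$ and $-1/(L+1)$. With the last two we obtain $z\mapsto\sigma^{\pm2}z$. Conjugation now gives the translations by $\pm\sigma^{2k}$, $k\in\mathbb Z$. Finite sums of these numbers exhaust $\Lambda$.

(ii) For small $|t|$, the slopes $s'=1-t$ and $s=1/s'$ give $z\mapsto z+t$. Every translation is an iterate of a small one. □

## 3. THE SEMI-MARKOV CONTROL PROBLEM OF A PROGRAM

**Definition 3.1.** A *program* is a finite set of lines, each having one of the five forms below. Here $\ell'$ and $\ell''$ are lines of the program, and $\psi$ is an element of $\mathcal G$ or a real translation. Cycles are allowed. The *penalties* are defined by $P_0=0$ and the right column.

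| Line $\ell$ | $P_{k+1}(\ell,u)$ |
|---|---|
| $u:=\psi(u);\ \ell'$ | $P_k(\ell',\psi(u))$ |
| $\ell'$ or $\ell''$ | $\min\{P_k(\ell',u),P_k(\ell'',u)\}$ |
| $\ell'$ and $\ell''$ | $\max\{P_k(\ell',u),P_k(\ell'',u)\}$ |
| test $[u\le0]$ | $\min\{1,\max(u,0)\}$ |
| test $[u\ge0]$ | $\min\{1,\max(-u,0)\}$ |

The program is *rational* if all its maps $\psi$ belong to $\mathcal G$.

The penalties lie in $[0,1]$ and are nondecreasing in $k$. Their limit $P$ satisfies the same equations. We call $(\ell,u)$ *safe* if $P(\ell,u)=0$.

Equation (3) contains no maximum. To produce one, we represent a penalty by the difference between the values of two states.

**Proposition 3.2.** Let $\ell_1,\dots,\ell_m$ be lines of a program. There are a finite model, a state $x^*$ with $A(x^*)=\{1,\dots,m\}$ and a constant $\eta\in(0,1)$ with the following properties. For every even $n$ there is a decomposition
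$$U_n(x^*,r,a)=B_n(r)+W_n(r,a)$$
such that, for $r\in I$ and $u=u_n(r)$:

(i) $W_n(r,a)=0$ if $(\ell_a,u)$ is safe;

(ii) $W_n(r,a)\ge q^n\eta^{k+1}P_k(\ell_a,u)$ for all $k\ge0$.

In particular, if some $(\ell_a,u)$ is safe, the minimizers of $U_n(x^*,r,\cdot)$ are exactly the controls $a$ for which $(\ell_a,u)$ is safe.

The sojourn distribution depends only on the state. If the program is rational, the model is rational and uses only the slopes $\sigma$ and $1/\sigma$.

*Proof.* The *gap* of an ordered pair of states $v=(v^+,v^-)$ is
$$g_n(v,r)=V_n(v^+,r)-V_n(v^-,r).$$

*Terminal pairs.* Take three states $o,o_1,o_2$ of slope $\sigma$, with corresponding parameter $\lambda$. Each has one control, which leads to $o$. Put $D(o_1)=1/(\lambda+\theta)$ and $d(o_2)=1$. All other costs in the model are zero.

The pair $(o,o)$ has gap zero. For even $n$, (6) shows that $(o_1,o_2)$ has gap
$$\frac1{\lambda+\theta}-\frac1{\lambda+r}=q^nu_n(r)\,\frac{\alpha}{\mu(\lambda+\theta)(\lambda+r)}, \tag{7}$$
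and $(o_2,o_1)$ has the opposite gap. Let $\eta_0\in(0,1]$ be a lower bound on $I$ for the last fraction.

*Gates.* A gate of slope $s$ with input pairs $v_1,v_2$ is a pair $v$ of new states, both of slope $s$. Write $\langle x,x'\rangle$ for a control that leads to $x$ or $x'$ with probability $1/2$ each. There are two kinds of gate.

| | Controls at $v^+$ | Controls at $v^-$ |
|---|---|---|
| min gate | $\langle v_1^+,v_2^-\rangle$, $\langle v_1^-,v_2^+\rangle$ | $\langle v_1^-,v_2^-\rangle$ |
| max gate | $\langle v_1^+,v_2^+\rangle$ | $\langle v_1^-,v_2^+\rangle$, $\langle v_1^+,v_2^-\rangle$ |

Both states have the same discount factor $\Delta$ and the same next rate $r'$. Subtracting their equations (3) gives, for a min gate,
$$g_n(v,r)=\tfrac12\Delta\,\min\{g_{n+1}(v_1,r'),g_{n+1}(v_2,r')\}. \tag{8}$$
For a max gate it gives the same formula with a maximum. These identities hold even when the gates form cycles.

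*Lines.* Represent each line by a chain of gates of positive even length. By Lemma 2.3, we can choose the slopes so that traversing the chain applies $\psi$ to the register for an assignment, and the identity for any other line. Identify a line with the first gate of its chain.

Each gate except the last is a min gate whose two inputs are the next gate. The last gate is:

- a min gate with inputs $\ell',\ell'$ for an assignment;
- a min gate with inputs $\ell',\ell''$ for "or";
- a max gate with inputs $\ell',\ell''$ for "and";
- a max gate with inputs $(o,o),(o_1,o_2)$ for $[u\le0]$;
- a max gate with inputs $(o,o),(o_2,o_1)$ for $[u\ge0]$.

Fix also a sequence of slopes $s_1,\dots,s_j$ representing the identity, as in Lemma 2.3(i). Let $M$ bound $j$ and all chain lengths. Let $\Delta_0>0$ be a lower bound for all discount factors.

By (8), the gap of a line is a factor in $[(\Delta_0/2)^M,1/4]$ times the minimum or maximum of the input gaps of its last gate. If the line is entered at an even step, these inputs are evaluated at an even step, with the register prescribed by the program. We draw three conclusions for even $n$.

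First, $g_n(\ell,r)\ge0$ for every line. Indeed, tests have nonnegative gaps. The supremum of the negative parts, over all lines, even steps and rates, is therefore at most a quarter of itself. It is finite, so it is zero.

Second, $g_n(\ell,r)=0$ whenever $(\ell,u_n(r))$ is safe. A safe test has gap zero by (7). A safe assignment or "and" line has only safe successors, and a safe "or" line has at least one. So the supremum of the gaps over all safe cases is also at most a quarter of itself.

Third, with $\eta_1=\eta_0(q\Delta_0/2)^M$,
$$g_n(\ell,r)\ge q^n\eta_1^kP_k(\ell,u_n(r))\qquad(k\ge0). \tag{9}$$
The case $k=0$ is the first conclusion. For tests, (9) follows from (7). For the other lines it follows by induction on $k$, because a chain contributes a factor of at least $(\Delta_0/2)^M$ and advances the step by at most $M$.

*The initial state.* Give $x^*$ the slope $s_1$. For $1\le i\le m$, let $v_i$ be the first gate of a chain with slopes $s_2,\dots,s_j$ whose last gate has both inputs equal to $\ell_i$. Under control $a$, choose $i$ uniformly at random, and move to $v_i^+$ if $i=a$ and to $v_i^-$ otherwise. Then
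$$U_n(x^*,r,a)=\frac\Delta m\sum_{i=1}^mV_{n+1}(v_i^-,r')+\frac\Delta m\,g_{n+1}(v_a,r').$$
Call the two terms $B_n$ and $W_n$. By (8), $W_n$ is the gap of $\ell_a$ at step $n+j$ and register $u$, multiplied by a factor of at least $(\Delta_0/2)^M/m$. This proves (i), and (9) gives (ii) with $\eta=\eta_1/m$.

The statements about the data follow from the construction and Lemma 2.3(i). □

## 4. SIMULATION OF MACHINES

We use one-tape alternating Turing machines with two additional moves. One reads a digit of a real input. The other consults a fixed infinite sequence and is needed only for models with real data.

A *machine* has finitely many states, an alphabet $\{0,\dots,\Gamma-1\}$ with blank $0$, and a base $b\ge16\Gamma$ which is a power of $\sigma^2$. A *configuration* consists of:

- a state;
- a tape $(\gamma_i)_{i\le h^*}$ with last cell $h^*$ and finitely many nonblank symbols;
- a head position $h\le h^*$;
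- a remainder $\zeta\in[0,1]$.

Its *code* is
$$u=\sum_{i\le h^*}8\gamma_ib^{h-i}+\zeta b^{h-h^*}. \tag{10}$$
Since $8(\Gamma-1)+1\le b$, induction from the last cell shows that
$$u=bZ+y,\qquad Z=\sum_{j\ge0}8\gamma_{h-1-j}b^j,\qquad y\in[8\gamma_h,8\gamma_h+1]. \tag{11}$$

The state and the scanned symbol $\gamma$ determine one of the following actions.

1. *Accept* or *reject*, and stop.

2. *Branch*, existentially or universally, over a finite nonempty set of ordinary moves. Such a move writes a symbol $\gamma'$, shifts the head by $\nu\in\{-1,0,1\}$ without passing $h^*$, and changes the state. The code becomes $b^\nu(u+8\gamma'-8\gamma)$.

3. *Read.* This requires $h=h^*$. A blank cell is appended and the head moves onto it. A digit $j\in\{0,\dots,\lfloor b\rfloor\}$ with $b\zeta-j\in[0,1]$ is chosen existentially, and $b\zeta-j$ is the new remainder. The next state depends on $j$. The code becomes $bu-j$.

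4. *Stamp* a fixed sequence $\omega_1,\omega_2,\ldots\in\{0,1\}$, and change the state. This requires $h<h^*$ and $\gamma_i\le\Gamma-2$ for $h<i<h^*$. For these $i$, the number $\omega_{i-h}$ is added to $\gamma_i$. The last cell is deleted, and the remainder becomes
$$\frac1b\Big(8\gamma_{h^*}+\zeta+\sum_{i\ge h^*}8\omega_{i-h}b^{h^*-i}\Big)\le\frac{8\Gamma+2}{b}\le1.$$
The code increases by the constant $\sum_{j\ge1}8\omega_jb^{-j}$.

We consider only configurations from which every run respects these requirements.

A configuration is *rejected in time $0$* if its action is to reject. It is *rejected in time $T+1$* if one of the following holds:

- it is rejected in time $T$;
- it branches universally, and some successor is rejected in time $T$;
- it branches existentially, reads or stamps, and all successors are rejected in time $T$.

It is *rejected* if it is rejected in some finite time.

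The difficulty in a simulation is that the scanned symbol lies in the middle of the register. The next lemma recovers it by destroying everything on its left.

**Lemma 4.1.** There are a rational program with lines $\mathrm{Check}_\gamma$, $0\le\gamma<\Gamma$, and an integer $K_1$ with the following property. Suppose that
$$u=b\sum_{j=0}^N8w_jb^j+y,\qquad w_j\in\{0,\dots,\Gamma-1\},\quad |y|\le b.$$
Then, for all $k\ge K_1(N+1)$,
$$P_k(\mathrm{Check}_\gamma,u)=\min\{1,\operatorname{dist}(y,[8\gamma,8\gamma+1])\}.$$

*Proof.* For $t\in\Lambda$, a translation followed by a test gives the lines $[u\le t]$ and $[u\ge t]$. We express "if $u<t$ then $\ell'$ else $\ell''$" as
$$([u\le t]\text{ and }\ell')\ \text{ or }\ ([u\ge t]\text{ and }\ell'').$$
If $|u-t|\ge1$, the false test has penalty $1$. So, for $k\ge2$, the penalty $P_{k+2}$ of this expression equals the penalty $P_k$ of the indicated branch.

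The line $\mathrm{Check}_\gamma$ starts the following procedure.

1. Set $u:=u/b+8\Gamma$.
2. While $u\ge b$, set $u:=u/b$.
3. By comparisons with $4,12,\dots,16\Gamma-12$, find the $w\in\{0,\dots,2\Gamma-1\}$ for which $8w$ is nearest to $u$. Set $u:=b(u-8w)$. If $w<\Gamma$, repeat this step.
4. Finish with the line "$[u\ge8\gamma]$ and $[u\le8\gamma+1]$".

All these assignments belong to $\mathcal G$.

Let $w_0'=w_0+\Gamma$ and $w_j'=w_j$ for $j\ge1$. Define $\xi_0=y/b$ and $\xi_{i+1}=(8w_i'+\xi_i)/b$. Then $|\xi_i|\le1$ for all $i$, because $8(2\Gamma-1)+1\le b$. After step 1 and $i$ further divisions, the register is
$$\sum_{j\ge i}8w_j'b^{j-i}+\xi_i.$$
Let $N'\le N$ be the largest index with $w'_{N'}\ne0$. For $i<N'$ the register is at least $8b-1$, and for $i=N'$ it is at most $b-7$. So step 2 ends with the value $8w'_{N'}+\xi_{N'}$.

Step 3 changes $8w_i'+\xi_i$ into $b\xi_i$. This equals $8w'_{i-1}+\xi_{i-1}$ for $i\ge1$, and $y$ for $i=0$. Only $w_0'$ is at least $\Gamma$, so step 4 is reached with $u=y$.

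Every comparison in steps 2 and 3 has margin at least $1$, and $O(N+1)$ lines are traversed. The penalty of step 4 is the stated one. □

**Proposition 4.2.** For every machine there are a program with a line $\mathrm{Run}_p$ for each state $p$, and an integer $K_2$, such that the following holds for any configuration with state $p$ and code $u$.

(i) The pair $(\mathrm{Run}_p,u)$ is safe if and only if the configuration is not rejected.

(ii) Suppose that the machine has no read moves, all cells left of the head are blank, and the configuration is rejected in time $T$. Then $P_k(\mathrm{Run}_p,u)=1$ for $k\ge K_2(T+1)$.

If the machine has no stamp moves, the program is rational.

*Proof.* Let $\mathrm{Run}_p$ be the "or", over all symbols $\gamma$, of the lines
$$\mathrm{Check}_\gamma\ \text{ and }\ \mathrm{Move}_{p,\gamma}.$$
The line $\mathrm{Move}_{p,\gamma}$ depends on the action prescribed for $(p,\gamma)$.

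- For acceptance it is "$[u\le0]$ or $[u\ge0]$", which has penalty $0$.
- For rejection it is "$[u\ge1]$ and $[u\le-1]$", which has penalty $1$.
- For existential (universal) branching it is the "or" ("and") of the lines "$u:=b^\nu(u+8\gamma'-8\gamma);\ \mathrm{Run}_{p'}$".
- For reading it is the "or", over $0\le j\le\lfloor b\rfloor$, of the lines "$u:=bu-j;\ (\mathrm{Check}_0$ and $\mathrm{Run}_{p_j})$".
- For stamping it is the corresponding translation followed by $\mathrm{Run}_{p'}$.

Only the last item can use a map outside $\mathcal G$.

By (11) and Lemma 4.1, $\mathrm{Check}_\gamma$ has penalty $0$ if $\gamma$ is the scanned symbol, and penalty $1$ otherwise. After the assignment in a read, the register is $b(bZ+8\gamma_h)+(b\zeta-j)$ with $|b\zeta-j|\le b$. So $\mathrm{Check}_0$ has penalty $0$ for admissible digits and positive penalty for the others.

(i) Suppose the configuration is not rejected. Then it accepts, or it branches universally and no successor is rejected, or one of its finitely many successors is not rejected. In each "or", choose the true symbol and, where needed, such a successor. This bounds $P_k(\mathrm{Run}_p,u)$ by zero or by penalties of smaller index at configurations that are not rejected. Induction on $k$, over all such configurations at once, gives $P_k(\mathrm{Run}_p,u)=0$.

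Conversely, suppose the configuration is rejected in time $T$. We show $P(\mathrm{Run}_p,u)>0$ by induction on $T$. Wrong symbols, inadmissible digits and the action of rejecting all have positive penalty. By induction, so do successors rejected in time $T-1$. For an "and", one positive term suffices. For an "or", all the finitely many terms are positive. This proves (i).

(ii) During $T$ moves, no nonblank cell is more than $T$ places left of the head. So the checks reach their limiting penalties by index $K_1(T+1)$. Let $K'$ bound the number of lines traversed from a Run line to the next Run line, Check line or completed test.

Without reads, every positive penalty used in the preceding induction equals $1$. That induction now shows the following: a configuration reached in at most $T-t$ moves and rejected in time $t$ has $P_k=1$ for $k\ge K_1(T+1)+K'(t+1)$. Take $t=T$ and $K_2=K_1+K'$. □

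## 5. THE OPTIMALITY REGIONS OF THE INFINITE HORIZON PROBLEM

Fix an effective enumeration $J_1,J_2,\dots$ of the open intervals with rational endpoints. Every closed set $C\subset I$ can be written as
$$C=I\setminus\bigcup_{i\in S}J_i \tag{12}$$
for some set $S$ of positive integers.

**Definition 5.1.** The set $C$ is *effectively closed* if $S$ can be chosen computably enumerable, that is, if some algorithm lists its elements.

**Theorem 5.2.** Suppose Assumption 2.1 holds, and let $C_1,\dots,C_m\subset I$.

(a) There is a finite model with a state $x^*$ such that
$$A(x^*)=\{1,\dots,m\},\qquad C(x^*,a)=C_a\quad(1\le a\le m),$$
if and only if the sets $C_a$ are closed and cover $I$.

(b) There is a rational model with this property if and only if the sets $C_a$ are effectively closed and cover $I$.

In both cases the sojourn distribution can be taken independent of the control. In (b), the two distributions of slopes $\sigma$ and $1/\sigma$ suffice.

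*Proof. Necessity.* The regions are closed by continuity. They cover $I$ because the minimum in (3) is attained.

By (5), $r\notin C(x,a)$ if and only if, for some $N$,
$$U_0^N(x,r,a)-V_0^N(x,r)>K\rho^N. \tag{13}$$
In a rational model, the left side is a continuous function built from $r$ and rational constants by arithmetic operations and minima. The first-order theory of the ordered real field is decidable [22], so we can decide whether (13) holds throughout $I\cap J_i$. List all $i$ for which this is true for some $N$. By continuity, the listed intervals cover $I\setminus C(x,a)$, and none meets $C(x,a)$. Thus $C(x,a)$ is effectively closed.

*Sufficiency.* For large $j$, the map $\psi(u)=\sigma^{-2j}u+1/(L+1)$, which belongs to $\mathcal G$, sends $u_0(I)$ into $[0,1]$. Put $\zeta(r)=\psi(u_0(r))$. This is an increasing affine function with rational coefficients.

Let $C$ be given by (12). We describe a machine that starts on the last cell of a blank tape, with remainder $\zeta(r)$.

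1. It universally chooses positive integers $i$ and $k$, using loops that increment a counter or exit.
2. It reads $k$ digits $j_1,\dots,j_k$. They satisfy
$$0\le\zeta(r)-\sum_{l=1}^kj_lb^{-l}\le b^{-k}.$$
From them it computes a closed rational interval of length $O(b^{-k})$ containing $r$. It accepts if this interval is not contained in $J_i$.
3. Otherwise, it rejects if and only if $i\in S$.

The machine does its ordinary computations to the left of the initial cell and keeps a marker on the last cell. To read, it marks its current place and walks right to the marker. It then erases the marker, reads, marks the new last cell and returns. The digit is held in the state and afterwards recorded in binary. An alphabet of fixed size therefore suffices, and we choose $\Gamma$, and then $b$, before writing the machine. We take $\Gamma\ge5$ and leave the symbol $\Gamma-1$ unused. Since $b$ is rational, step 2 is an exact finite computation.

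If $S$ is computably enumerable, step 3 lists $S$ and rejects when $i$ appears. No stamp is needed.

For general $S$, let $\omega$ be its indicator sequence. The machine clears its work area, except for $i$ consecutive symbols $1$ followed by a $2$. It erases these ones from right to left and stops on the cell of the leftmost one. The $2$ is now $i$ cells to the right of the head, with blanks between them. The machine stamps and walks right to the first symbol that is at least $2$. That symbol is $2+\omega_i$. The machine rejects if it is $3$ and accepts otherwise.

If $r\in C$, a run that reaches step 3 has $r\in J_i$, and hence $i\notin S$. So no run rejects. If $r\notin C$, choose $i\in S$ with $r\in J_i$, and choose $k$ so large that every possible interval in step 2 lies in $J_i$. Each of the finitely many digit sequences then leads to rejection. Thus the initial configuration is rejected exactly when $r\notin C$.

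Construct such a machine for each $C_a$, and take the disjoint union of their programs. Let $\ell_a$ be the assignment $u:=\psi(u)$ followed by the initial Run line of the $a$-th machine. By Proposition 4.2, $(\ell_a,u_0(r))$ is safe exactly when $r\in C_a$. For each $r$ this holds for some $a$, since the sets cover $I$. Proposition 3.2 gives $C(x^*,a)=C_a$, together with the assertions about the data. □

**Remark 5.3.**

1. Finite models satisfy Assumptions 2.1, 2.3, 3.2(1), 3.3 and 4.2 of [11], and all continuity requirements in the control. Assumption 3.2(2) there also asks for strong continuity in the rate, which the deterministic update (2) does not have. We have not used it.

2. We follow equations (1) and (59) of [11], in which the next rate is a conditional expectation. Equations (5) and (31) there use the realized sojourn time instead. The two conventions agree for deterministic sojourn times, and the construction in Theorem 5.2(a) also works for these. Give slope $s$ the duration $t=-\kappa^{-1}\log(qs)$. In the terminal costs and in (7), replace $1/(\lambda+r)$ by $(1-e^{-rt})/r$, whose derivative is negative on $I$. The rest of the proof is unchanged. We make no claim about the second convention with nondegenerate sojourn times.

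## 6. APPROXIMATION BY ϵ-OPTIMAL POLICIES

Fix a rational model and a state $x$. An instance of the *approximation problem* is an integer $k\ge1$, written in unary, and a rational $r\in I$ whose numerator and denominator are at most $2^k$. The task is to output a control $a$ such that
$$U_0(x,r,a)\le V_0(x,r)+\epsilon,\qquad \epsilon=2^{-k}. \tag{14}$$
By (4), these are exactly the first controls of deterministic policies that are $\epsilon$-optimal from $(x,r)$.

We use two standard results.

- The language of true quantified Boolean formulas is PSPACE-complete, and it is decided by an alternating Turing machine in polynomial time [7]. One tape suffices, by the usual polynomial simulation.
- The *exponential time hypothesis* (ETH) states that, for some $\gamma>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{\gamma n})$. By the sparsification lemma [13], ETH excludes time $2^{o(m)}$ for 3-SAT with $m$ clauses.

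**Theorem 6.1.** Suppose Assumption 2.1 holds.

(a) For every fixed rational model, the approximation problem is solvable in time $2^{O(k)}$ and in space polynomial in $k$.

(b) If, in addition, $\lambda(x,a)$ is constant, it is solvable in time polynomial in $k$.

(c) There are a rational model with two sojourn distributions and a state $x^*$ with two controls for which the problem is PSPACE-hard: every language in PSPACE can be decided in polynomial time with one call to any solver. Under ETH, the problem for this model has no algorithm with running time $2^{o(k/\log k)}$.

*Proof.* (a) Choose $N=O(k)$ with $K\rho^N\le\epsilon/2$. Evaluate the finite horizon equations depth first. The tree has $2^{O(k)}$ nodes and depth $O(k)$, and every rate in it is a rational number with $O(k)$ bits.

Round the values at each level with error at most $\epsilon/(4N)$. Equation (3) does not amplify errors, so each $U_0^N(x,r,a)$ is obtained within $\epsilon/4$. A minimizer of the computed values satisfies $U_0^N(x,r,a)\le V_0^N(x,r)+\epsilon/2$. By (5), it satisfies (14).

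(b) Now $r_n$ is determined by $r_0$ and $n$. Backward induction in (a) involves only $N|X|$ values.

(c) We first describe a one-tape alternating machine that decides 3-SAT in linear time. A general linear-time reduction to one tape is given in [19], but this case is simple.

Encode a formula with $m$ clauses by $3m$ fields. Each field contains a sign and a variable name of $l=\lceil\log_2(3m)\rceil$ bits, so the length is $O(m\log m)$. The machine makes four sweeps.

1. It existentially writes in each field a truth value for its variable, and checks that every clause has a true literal.
2. It universally marks a field and remembers the value in it.
3. It existentially writes an $l$-bit word on a second track below each name.
4. It universally selects a field and checks three conditions. Its word must equal the word of the next field, if there is one. If the field is marked, its word must equal its name. If its word equals its name, its value must be the remembered one.

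The words can be chosen to pass all these checks exactly when every field with the marked name has the marked value. So the machine accepts exactly the satisfiable formulas. The comparisons in step 4 take $O(l^2)$ moves, and every branch stops in time $O(m\log m)$.

Let $\mathcal M_1$ be a one-tape alternating machine that uses its first input symbol to choose between this procedure and a polynomial-time procedure for quantified Boolean formulas. Let $\mathcal M_2$ be its dual, obtained by exchanging existential with universal branching and acceptance with rejection. Neither machine reads or stamps.

Let $w=w_0\cdots w_{n-1}$ be a well-formed input on which all branches stop within time $T$. If $w$ is a yes-instance, then $\mathcal M_2$ is rejected in time $T$ and $\mathcal M_1$ is not rejected. For a no-instance the roles are reversed.

Place the head on $w_0$, take remainder $0$, and append enough blank cells for $T$ moves. The code of this configuration is
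$$u(w)=\sum_{i<n}8w_ib^{-i}\in[0,8\Gamma].$$
Fix $j$ with $\mu\sigma^{2j}\ge8\Gamma$. Let $\ell_a$ be the assignment $u:=\sigma^{2j}u$ followed by the initial Run line of $\mathcal M_a$. Proposition 3.2, applied to $\ell_1,\ell_2$, gives a rational model with two sojourn distributions which does not depend on $w$. Put
$$r(w)=\theta+\frac{\alpha\,u(w)}{\mu\sigma^{2j}}\in I.$$
This rational number has $O(n)$ bits, is computable in polynomial time, and satisfies $\sigma^{2j}u_0(r(w))=u(w)$.

By Propositions 3.2 and 4.2, the control whose machine is not rejected has $W_0=0$, and the other has
$$W_0\ge\eta^{K_2(T+1)+2}.$$
Take $k=K_3(T+n)$ with a sufficiently large integer constant $K_3$. Then $(k,r(w))$ is a valid instance. Its only solution is control $1$ if $w$ is a yes-instance, and control $2$ otherwise.

For quantified Boolean formulas, $k$ is polynomial in $n$, which proves PSPACE-hardness. For 3-SAT we can take $k=\Theta(m\log m)$. Running time $2^{o(k/\log k)}$ would then be $2^{o(m)}$, contrary to ETH. □

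## 7. TWO EXAMPLES

Both examples are rational models with two sojourn distributions, and they exist for every recursion in Assumption 2.1.

**Example 7.1.** *Every optimal selector can be discontinuous on a set of positive measure.*

Let $F\subset I$ be the Smith–Volterra–Cantor set, whose measure is half the length of $I$. Let $O_1$ and $O_2$ be the unions of the open intervals removed at the odd and at the even stages of its construction. The sets $C_1=I\setminus O_2$ and $C_2=I\setminus O_1$ are effectively closed and cover $I$.

In the model of Theorem 5.2(b), an optimal first selector at $x^*$ equals $1$ on $O_1$ and $2$ on $O_2$. Every neighborhood of a point of $F$ contains intervals from both sets. So the selector is discontinuous at every point of $F$, and it remains so after any modification on a null set.

**Example 7.2.** *No optimal policy need be computable, even from a single rational initial pair.*

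There are disjoint computably enumerable sets $E_1,E_2$ of positive integers such that no computable set contains $E_1$ and avoids $E_2$; see [20]. Put $t_j=\theta+\alpha\sigma^{-2j}$ for $j\ge1$. Choose a computable sequence of pairwise disjoint open rational intervals $H_j\ni t_j$. Apply the construction of Theorem 5.2(b) to
$$C_1=I\setminus\bigcup_{j\in E_2}H_j,\qquad C_2=I\setminus\bigcup_{j\in E_1}H_j.$$
Note that $u_0(t_j)=\mu\sigma^{-2j}$. Hence, if $j\in E_a$, Proposition 3.2 shows that $a$ is the only optimal control at $x^*$ at any even step at which the register equals $\mu\sigma^{-2j}$.

By Lemma 2.3, we can add a chain of cost-free states with one control each, of even length $\nu$, whose traversal multiplies the register by $\sigma^{-2}$. Call its first state $\bar x$. Let its last state lead to $\bar x$ or $x^*$ with probability $1/2$ each. The values of the old states do not change.

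Start from $(\bar x,\theta+\alpha)$, where the register equals $\mu$. With probability $2^{-j}$ the process is at $x^*$ at step $\nu j$, and the register is then $\mu\sigma^{-2j}$. By (4), for every optimal policy $\pi$ the number
$$p_j=\Pr\nolimits^\pi\big(a_{\nu j}=1\mid x_{\nu j}=x^*\big)$$
equals $1$ for $j\in E_1$ and $0$ for $j\in E_2$. An algorithm that computed every $p_j$ within $1/3$ would separate $E_1$ from $E_2$.

Thus no algorithm computes the control probabilities of an optimal policy, even if randomization and dependence on the history are allowed. In this model, approximation by $\epsilon$-optimal policies cannot be replaced by an exact method.
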